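\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\eps}{\varepsilon}

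\title{A Short Proof of the Variance-Aware Regret Bound\\ for Multinomial Logistic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov Decision Processes (MDPs) with multinomial logistic (MNL) transitions. \citet{boudart} state a regret bound of $\tilde O(BdH^2\bar\sigma_T\sqrt T)$ for $T$ episodes of length $H$, where the parameters have dimension $d$ and norm at most $B$, and $\bar\sigma_T^2$ is a normalised variance of the optimal value function. We give a short proof of this bound, with fewer lower-order terms, in which Ville's inequality is the only concentration tool. The main idea is a change of measure that turns the error of an online Newton step into an exponential supermartingale. Our algorithm keeps their optimistic planning, uses a slightly different online update, and omits their exploration phase. A modification is unavoidable: we give a two-state MDP on which that phase makes the original algorithm suffer linear regret.
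\end{abstract}

\section{Introduction}

In episodic reinforcement learning, a learner plays $T$ episodes of $H$ steps in an MDP with unknown transitions. Its regret $\Reg_T$ is the expected reward it loses relative to an optimal policy. Large state spaces call for a parametric model of the transitions. In the MNL model, the law of the next state is the softmax of a linear function of $d$ known features.

\citet{hwang} introduced this model and obtained a regret of $\tilde O(\kappa dH^2\sqrt T)$, where $\kappa$ can be exponential in the norm $B$ of the parameters. \citet{li} moved $\kappa$ to a lower-order term, and \citet{park} proved a lower bound of $\Omega(dH^{3/2}\sqrt T)$. The main theorem of \citet[Theorem~3]{boudart} multiplies the upper bound by a problem-dependent factor $\bar\sigma_T\le1/2$, for an algorithm named LIVAROT.

Their argument has three layers. An exploration routine, analysed with a vector Bernstein inequality, is meant to localise the parameters. The online confidence theorem of \citet{lee} is then applied in the localised set. Finally, an eight-step regret analysis combines a second-order expansion of the softmax, potential bounds from \citet{li} and \citet{lee}, and three uses of Azuma's inequality. We ask:

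\smallskip
\hspace*{1em}\emph{Does the variance-aware bound have a direct proof, with no localisation and no imported confidence theorem?}

\paragraph{Main contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A short confidence bound.} We evaluate each Hessian at the current estimate. The increase of the estimation error is then at most a log-likelihood ratio plus a squared gradient. The ratio changes the true law into the estimated law, and under the estimated law the second moment of the gradient equals that Hessian. This one computation gives a radius $7B\sqrt{d\log(T/\delta)}$ (Lemma~\ref{lem:confidence}).

\item \textbf{A short regret analysis.} One use of the mean value theorem and one Bellman recursion give $\Reg_T\le\tilde O(BdH^2\bar\sigma_T\sqrt T)$ (Theorem~\ref{thm:main}). Up to universal constants, our bound keeps four of the eight terms in the full bound of \citet{boudart} and adds none.

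\item \textbf{A correction.} Their theorem is false for LIVAROT as specified, because the exploration routine can exclude the true parameter (Proposition~\ref{prop:counter}). We therefore prove their bound, under their assumptions, for a single-phase variant, Algorithm~\ref{algo}. They list the design of a single-phase algorithm as an open problem.
\end{itemize}

Table~\ref{table} compares the bounds. The lower bound of \citet{boudart} is a separate result, deduced from \citet{park}, and we do not revisit it.

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\toprule
& Reference & Terms of order $\sqrt T$\\
\midrule
Upper bound & \citet{hwang} & $\kappa dH^2\sqrt T$\\
& \citet{li} & $BdH^2\sqrt T$\\
& \citet{boudart}, as stated & $BdH^2\bar\sigma_T\sqrt T+H^{3/2}\sqrt T$\\
& Theorem~\ref{thm:main} & $BdH^2\bar\sigma_T\sqrt T$\\
& Corollary~\ref{cor:worst} & $BdH^{3/2}\sqrt T$\\
\midrule
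Lower bound & \citet{park} & $dH^{3/2}\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for MNL mixture MDPs, up to constants and logarithmic factors.}
\label{table}
\end{table}

The closest confidence bounds are those of \citet{lee} and \citet{zhang25}, who build on \citet{zhang23}. From them we take a step size of order $B$ and the use of Ville's inequality on a likelihood ratio. They evaluate the Hessian at the \emph{next} estimate, which depends on the new observation, and their proofs pass through an auxiliary predictor that mixes over a Gaussian law. Our change of measure removes that detour.

The other ingredients are known, and we prove them in the form we need. The projection and determinant arguments are those of \citet{hazan} and \citet{abbasi}. Lemma~\ref{lem:tilt} is a form of self-concordance \citep{bach,abeille}. \citet{wang} use an inequality of the same kind as Lemma~\ref{lem:prediction} to get second-order regret bounds for maximum likelihood estimation. The comparison of optimistic and optimal variances and the $(1+1/H)$ recursion come from tabular MDPs \citep{azar,zanette}. The passage from played actions to optimal actions through $\nu_{\max}$ is due to \citet{boudart}.

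\section{Problem Formulation}

The setting is that of \citet{boudart}.

\paragraph{Framework}
The MDP has a state space $\cS$, a finite action space $\cA$ and rewards $r_h:\cS\times\cA\to[0,1]$ for $1\le h\le H$. Each triple $(h,s,a)$ has a finite set $\cS_{h,s,a}$ of reachable states. For $\theta\in\R^d$, let
\[
p^\theta_{h,s,a}(y):=\frac{\exp(\theta^\top\phi(y|s,a))}{\sum_{z\in\cS_{h,s,a}}\exp(\theta^\top\phi(z|s,a))},\qquad y\in\cS_{h,s,a}.
\]
The true transition law $p^*_{h,s,a}$ is obtained for an unknown parameter $\theta=\theta_h^*$. The rewards, reachable sets and features $\phi$ are known. In episode $t$, the learner picks a policy $\pi_t$ and follows it from an arbitrary state $s_{t,1}$, producing $(s_{t,h},a_{t,h})_h$. Let $V_h^\pi$ be the value function of $\pi$ and $V_h^*,Q_h^*$ the optimal value functions, all zero at stage $H+1$. The regret is
\[
\Reg_T:=\sum_{t=1}^T\big(V_1^*-V_1^{\pi_t}\big)(s_{t,1}).
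\]

\paragraph{Problem-dependent constants $\bar\sigma_T$ and $\nu_{\max}$}
Let $\sigma_h^2(s,a)$ be the variance of $V_{h+1}^*$ under $p^*_{h,s,a}$, and let $\gap_h(s,a):=V_h^*(s)-Q_h^*(s,a)$. As in \citet[Appendix~B.2]{boudart}, $\pi_h^*(s)$ is an optimal action of largest variance, and
\[
\bar\sigma_T^2:=\frac1{TH^3}\sum_{t=1}^T\sum_{h=1}^H\sigma_h^2\big(s_{t,h},\pi_h^*(s_{t,h})\big),
\qquad
\nu_{\max}:=\sup_{h,s}\frac{2\max_{a,a'}|\sigma_h^2(s,a)-\sigma_h^2(s,a')|}{\min\{\gap_h(s,a):\gap_h(s,a)>0\}},
\]
where the ratio is zero if all actions are optimal. Considering optimal and suboptimal actions separately gives
\begin{equation}\label{eq:nu}
\sigma_h^2(s,a)\le\sigma_h^2\big(s,\pi_h^*(s)\big)+\nu_{\max}\,\gap_h(s,a).
\end{equation}

\paragraph{Assumptions}
\begin{itemize}[nosep,leftmargin=*]
\item All features satisfy $\|\phi(y|s,a)\|_2\le1$.
\item Each $\theta_h^*$ lies in $\Theta:=\{\theta:\|\theta\|_2\le B\}$, where $B\ge1$ is known.
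\item For some $\kappa>1$, we have $p^\theta_{h,s,a}(y)\,p^\theta_{h,s,a}(z)\ge1/\kappa$ for all $\theta\in\Theta$, all $(h,s,a)$ and all $y,z\in\cS_{h,s,a}$.
\end{itemize}
Our learner need not know $\kappa$. We do not use the lower bound $\rho$ on the largest feature norm that \citet{boudart} also assume.

\paragraph{Additional Notations}
We write $p[f]$, $\Var_p(f)$ and $\sd_p(f)$ for the mean, variance and standard deviation of $f$ under $p$. We set $\osc(f):=\max f-\min f$ and $\|x\|_A^2:=x^\top Ax$. The symbol $\lesssim$ hides a universal constant.

\section{Algorithm and Regret Analysis}

Fix $\delta\in(0,1/3]$ and set
\[
L:=\log(T/\delta),\qquad\eta:=\min\{3B,L\}\ge1,\qquad\beta:=7B\sqrt{dL}.
\]
Algorithm~\ref{algo} alternates between estimation and planning from the first episode on.

\begin{algorithm}[!ht]
\caption{Optimistic planning with an online Newton step}
\label{algo}
\textbf{Init:} $\htheta_{1,h}=0$ and $A_{1,h}=2\eta I_d$ for all $h$\\
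\For{$t=1,\dots,T$}{
Compute $(\tilde Q_{t,h})_h$ by \eqref{eq:planning} and choose $\pi_{t,h}(s)\in\argmax_a\tilde Q_{t,h}(s,a)$\\
\For{$h=1,\dots,H$}{
Play $a_{t,h}=\pi_{t,h}(s_{t,h})$ and observe $s_{t,h+1}$\\
$A_{t+1,h}=A_{t,h}+\nabla^2\ell_{t,h}(\htheta_{t,h})$\\
$\htheta_{t+1,h}=\argmin_{\theta\in\Theta}\ \eta\,\theta^\top\nabla\ell_{t,h}(\htheta_{t,h})+\frac12\|\theta-\htheta_{t,h}\|^2_{A_{t+1,h}}$
}}
\end{algorithm}

\subsection{Online Estimation}

The loss is $\ell_{t,h}(\theta):=-\log p^\theta_{h,s_{t,h},a_{t,h}}(s_{t,h+1})$. As in LIVAROT, an update solves one quadratic problem and stores no past observation. Apart from the tuning, the update differs in two ways: it projects onto the ball $\Theta$, and it accumulates Hessians at $\htheta_{t,h}$ instead of $\htheta_{t+1,h}$.

Let $\Sigma_{t,h}(s,a)$ be the covariance matrix of $\phi(\cdot|s,a)$ under the estimated law $p^{\htheta_{t,h}}_{h,s,a}$. Then $\nabla^2\ell_{t,h}(\htheta_{t,h})=\Sigma_{t,h}(s_{t,h},a_{t,h})$, which does not depend on $s_{t,h+1}$. Both the estimation error and the regret are controlled by
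\[
w_{t,h}(s,a):=\tr\big(A_{t,h}^{-1}\Sigma_{t,h}(s,a)\big).
\]
The next two lemmas are proved in Appendices~\ref{app:potential} and~\ref{app:confidence}.

\begin{lmm}[Potential]\label{lem:potential}
For every $h$, we have $\sum_{t=1}^Tw_{t,h}(s_{t,h},a_{t,h})\le2d\log(1+T)$.
\end{lmm}

\begin{lmm}[Confidence Set]\label{lem:confidence}
Let $\cC_{t,h}:=\{\theta\in\R^d:\|\theta-\htheta_{t,h}\|_{A_{t,h}}\le\beta\}$. If $T\ge\max\{\kappa,H\}$, then with probability at least $1-\delta$ we have $\theta_h^*\in\cC_{t,h}$ for all $t\le T$ and $h\le H$.
\end{lmm}

\subsection{Optimistic Planning}

The planning rule is that of LIVAROT. Starting from $\tilde V_{t,H+1}=0$, let
\begin{equation}\label{eq:planning}
\tilde Q_{t,h}(s,a):=r_h(s,a)+\max_{\theta\in\cC_{t,h}}p^\theta_{h,s,a}[\tilde V_{t,h+1}],
\qquad
\tilde V_{t,h}(s):=\max_a\tilde Q_{t,h}(s,a).
\end{equation}
These functions take values in $[0,H]$. The next lemma bounds the cost of optimism in one step. It is proved in Appendix~\ref{app:prediction}.

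\begin{lmm}[Prediction Error]\label{lem:prediction}
Let $\theta,\theta_h^*\in\cC_{t,h}$. For any $(s,a)$ and any $f:\cS\to[0,H]$,
\[
p^\theta_{h,s,a}[f]-p^*_{h,s,a}[f]\le\eps\,\sd_{p^*_{h,s,a}}(f)+\kappa H\eps^2,
\qquad\text{where }\eps=\eps_{t,h}(s,a):=4\beta\sqrt{w_{t,h}(s,a)}.
\]
\end{lmm}

\subsection{Regret Analysis}

We can now state the main result, which holds for every $T\ge1$. Its proof is in Appendix~\ref{app:main}.

\begin{thm}[Regret Bound]\label{thm:main}
Let $\Lambda:=\log(1+T)\log(T/\delta)$. With probability at least $1-3\delta$, Algorithm~\ref{algo} satisfies
\[
\Reg_T\lesssim BdH^2\bar\sigma_T\sqrt{T\Lambda}+B^2d^2\big(\nu_{\max}H+H^3+\kappa H^2\big)\Lambda .
\]
\end{thm}

These four terms are the first, fifth, sixth and seventh terms of the full bound in \citet[Appendix~B.2]{boudart}, with equal or smaller powers of the logarithms. That bound is stated with probability $1-5\delta$. It also contains a term $H^{3/2}\sqrt T$, two terms of order $T^{1/4}$, and an exploration cost of order $(\kappa/\rho)^8B^2d^6H$, none of which appears here. Our numerical constants, given in \eqref{eq:explicit}, are larger than theirs and have not been optimised.

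Changing the last step of the proof gives a worst-case bound that matches the lower bound of \citet{park} in $d$, $H$ and $T$, up to logarithmic factors; see Appendix~\ref{app:worst}.

\begin{cor}\label{cor:worst}
With probability at least $1-3\delta$, Algorithm~\ref{algo} satisfies
\[
\Reg_T\lesssim BdH^{3/2}\sqrt{T\Lambda}+B^2d^2\big(H^3+\kappa H^2\big)\Lambda .
\]
\end{cor}

\paragraph{The exploration routine of LIVAROT.}
LIVAROT spends $\tau$ episodes building small sets $\Theta_h$ and confines all later estimates to them. Lemma~1 of \citet{boudart} asserts that $\theta_h^*\in\Theta_h$ with high probability. Its proof bounds the Hessian of the loss from below by a multiple of $\sum\phi\phi^\top$. This step fails because the Hessian is a covariance matrix, which can vanish when the features do not. The failure affects the theorem itself, as we show in Appendix~\ref{app:livarot}.

\begin{prop}\label{prop:counter}
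There is an MDP with two states, two actions, $d=B=1$ and $H=2$ that satisfies all assumptions of \citet{boudart} and has the following property. For fixed $\delta$ and all large $T$, LIVAROT with its prescribed parameters has $\Reg_T\ge T/20$ with probability one.
\end{prop}

The same appendix shows that our regret analysis also applies to LIVAROT on the event that its confidence claims hold. Neither fact is used in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The variance-aware bound for MNL mixture MDPs follows from a change of measure, the mean value theorem and a Bellman recursion, without forced exploration. Two limitations of the original result remain. The maximisation in \eqref{eq:planning} is not concave and is assumed to be solved exactly. Also, $\bar\sigma_T$ depends on the states that the learner visits.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
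Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abeille et~al.(2021)]{abeille}
M.~Abeille, L.~Faury and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.

\bibitem[Bach(2010)]{bach}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.

\bibitem[Boudart et~al.(2026)]{boudart}
P.~Boudart, P.~Gaillard and A.~Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, version of May 2026.

\bibitem[Hazan et~al.(2007)]{hazan}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

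\bibitem[Hwang and Oh(2023)]{hwang}
T.~Hwang and M.-h. Oh. Model-based reinforcement learning with multinomial logistic function approximation. \emph{AAAI}, 2023.

\bibitem[Lee and Oh(2025)]{lee}
J.~Lee and M.-h. Oh. Improved online confidence bounds for multinomial logistic bandits. \emph{ICML}, 2025.

\bibitem[Li et~al.(2024)]{li}
L.-F. Li, Y.-J. Zhang, P.~Zhao and Z.-H. Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. \emph{NeurIPS}, 2024.

\bibitem[Park et~al.(2024)]{park}
J.~Park, J.~Kwon and D.~Lee. Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv preprint, 2024.

\bibitem[Ville(1939)]{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wang et~al.(2024)]{wang}
Z.~Wang, D.~Zhou, J.~C.~S. Lui and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

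\bibitem[Zanette and Brunskill(2019)]{zanette}
A.~Zanette and E.~Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. \emph{ICML}, 2019.

\bibitem[Zhang and Sugiyama(2023)]{zhang23}
Y.-J. Zhang and M.~Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. \emph{NeurIPS}, 2023.

\bibitem[Zhang et~al.(2025)]{zhang25}
Y.-J. Zhang, S.-A. Xu, P.~Zhao and M.~Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. \emph{NeurIPS}, 2025.

\bibitem[Zhou et~al.(2023)]{zhou}
R.~Zhou, Z.~Zhang and S.~S. Du. Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. \emph{ICML}, 2023.
\end{thebibliography}

\newpage
\appendix
\begin{center}\huge APPENDIX\end{center}

The complete proof of Theorem~\ref{thm:main} consists of Appendices~\ref{app:analysis} and~\ref{app:aux}.
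\begin{itemize}[nosep,leftmargin=*]
\item[-] Appendix~\ref{app:notations}: Notations
\item[-] Appendix~\ref{app:analysis}: Analysis of Algorithm~\ref{algo}
\item[-] Appendix~\ref{app:worst}: Proof of Corollary~\ref{cor:worst}
\item[-] Appendix~\ref{app:livarot}: The Original Algorithm
\item[-] Appendix~\ref{app:aux}: Auxiliary Results
\end{itemize}

\section{Notations}\label{app:notations}

\begin{itemize}[leftmargin=*]
\item[-] When $(t,h,s,a)$ is fixed, we drop these indices. We write $\phi(y)$ for $\phi(y|s,a)$, and $p^\theta$, $\hat p$, $p^*$ for the laws of the next state under $\theta$, $\htheta_{t,h}$, $\theta_h^*$. Thus $\Var_{\hat p}(x^\top\phi)=\|x\|_\Sigma^2$ for $x\in\R^d$.
\item[-] $\E_t$ is the expectation given the history up to and including $s_{t,1}$.
\item[-] $S:=\sum_{t,h}\sigma_h^2(s_{t,h},a_{t,h})$ is the total variance at the actions played.
\item[-] $D:=32\beta^2dH\log(1+T)=1568\,B^2d^2H\Lambda$. Note that $D\ge L\ge\max\{1,\log(1/\delta)\}$.
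\end{itemize}

\section{Analysis of Algorithm~\ref{algo}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Fix $h$, drop it from the notation, and write $w_t$ and $\Sigma_t$ for the values at the pair played. Since $A_t\succeq I_d$ and $\tr\Sigma_t\le1$, we have $w_t\le1$. For $M\succeq0$ we have $\det(I_d+M)\ge1+\tr M$. Taking $M=A_t^{-1/2}\Sigma_tA_t^{-1/2}$ gives
\[
\det A_{t+1}/\det A_t\ge1+w_t\ge e^{w_t/2}.
\]
Multiply over $t$ and use $A_{T+1}\preceq(1+T)A_1$. \qed

\subsection{Proof of Lemma~\ref{lem:confidence}}\label{app:confidence}

Keep the same notation and let $\Delta_t:=\|\htheta_t-\theta^*\|_{A_t}^2$. Condition on the history up to and including $(s_{t,h},a_{t,h})$, and let $y\sim p^*$ be the next state. The gradient of the loss at $\htheta_t$ is $g(y):=\hat p[\phi]-\phi(y)$. Let $u:=(\theta^*-\htheta_t)^\top\phi$, so that $p^*=\hat p\,e^u/\hat p[e^u]$.

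\medskip\noindent\textbf{Step 1: One update.}
The point $\htheta_{t+1}$ is the projection of $\htheta_t-\eta A_{t+1}^{-1}g(y)$, in the norm of $A_{t+1}=A_t+\Sigma_t$, onto the convex set $\Theta\ni\theta^*$. Hence
\begin{align*}
\Delta_{t+1}&\le\big\|\htheta_t-\theta^*-\eta A_{t+1}^{-1}g(y)\big\|_{A_{t+1}}^2\\
&=\Delta_t+\Var_{\hat p}(u)+2\eta\big(\hat p[u]-u(y)\big)+\eta^2\|g(y)\|^2_{A_{t+1}^{-1}}.
\end{align*}
Since $|u|\le2B$, we have $\osc(u)\le4B$. Since $p^*$ and $\hat p$ take values in $[1/\kappa,1]$, we also have $\osc(u)=\osc(\log(p^*/\hat p))\le2\log\kappa\le2\log T$. Thus $2+\osc(u)\le\min\{6B,2L\}=2\eta$, and Lemma~\ref{lem:tilt}(ii) gives $\Var_{\hat p}(u)+2\eta\,\hat p[u]\le2\eta\log\hat p[e^u]$. Using $A_{t+1}\succeq A_t$, we obtain
\[
\frac{\Delta_{t+1}-\Delta_t}{2\eta}\le\log\frac{\hat p(y)}{p^*(y)}+\frac\eta2\|g(y)\|^2_{A_t^{-1}}.
\]

\noindent\textbf{Step 2: Change of measure.}
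The last term is at most $1$, because $\|g\|_2\le2$ and $A_t\succeq2\eta I_d$. Exponentiate and average over $y\sim p^*$. The ratio replaces $p^*$ by $\hat p$, and $\hat p[gg^\top]=\Sigma_t$. As $e^x\le1+2x$ on $[0,1]$,
\[
\E_{y\sim p^*}\exp\Big(\frac{\Delta_{t+1}-\Delta_t}{2\eta}\Big)
\le\hat p\Big[\exp\Big(\frac\eta2\|g\|^2_{A_t^{-1}}\Big)\Big]
\le1+\eta\tr(A_t^{-1}\Sigma_t)\le e^{\eta w_t}.
\]
Apply Lemma~\ref{lem:ville}(i) to $Z_t=(\Delta_{t+1}-\Delta_t)/(2\eta)-\eta w_t$, and then Lemma~\ref{lem:potential}. Since $\Delta_1\le2\eta B^2$, with probability at least $1-\delta/H$ we have for all $t\le T$
\[
\Delta_t\le2\eta B^2+4\eta^2d\log(1+T)+2\eta\log(H/\delta)\le2B^2L+36B^2dL+6BL\le\beta^2.
\]
Here we used $\eta\le L$ in the first term, $\eta\le3B$ in the others, and the fact that both logarithms are at most $L$. A union bound over $h$ ends the proof. \qed

\subsection{Proof of Lemma~\ref{lem:prediction}}\label{app:prediction}

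The left-hand side is at most $H$, so we may assume $\kappa\eps^2\le1$. For $\xi\in\cC$, let $u_\xi:=(\xi-\htheta)^\top\phi$. The largest eigenvalue of $A^{-1/2}\Sigma A^{-1/2}$ is at most its trace $w$, so $\Sigma\preceq wA$. Therefore
\[
\frac{\osc(u_\xi)^2}{\kappa}\le\frac12\sum_{y,z}\hat p(y)\hat p(z)\big(u_\xi(y)-u_\xi(z)\big)^2=\Var_{\hat p}(u_\xi)\le w\beta^2=\frac{\eps^2}{16}.
\]
Hence $\sd_{\hat p}(u_\xi)\le\eps/4$ and $\osc(u_\xi)\le1/4$. By Lemma~\ref{lem:tilt}(i), standard deviations under $p^\xi$ and $\hat p$ agree up to a factor $e^{1/8}$. This holds for every $\xi\in\cC$, including $\theta^*$.

The gradient of $\xi\mapsto p^\xi[f]$ is $\Cov_{p^\xi}(f,\phi)$. By the mean value theorem and the Cauchy--Schwarz inequality, for some $\xi\in[\theta^*,\theta]\subset\cC$,
\[
p^\theta[f]-p^*[f]=\Cov_{p^\xi}(f,u_\theta-u_{\theta^*})
\le e^{1/4}\sd_{p^*}(f)\cdot e^{1/8}\Big(\frac\eps4+\frac\eps4\Big).
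\]
The claim follows because $e^{3/8}\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove that, with probability at least $1-3\delta$,
\begin{equation}\label{eq:explicit}
\Reg_T\le12\,\bar\sigma_T\sqrt{DH^3T}+72\big(\nu_{\max}+H^2+\kappa H\big)D .
\end{equation}
This gives the theorem, since $D=1568\,B^2d^2H\Lambda$. If $T<\max\{\kappa,H\}$, then \eqref{eq:explicit} follows from $\Reg_T\le HT$. Otherwise, we work on the event of Lemma~\ref{lem:confidence}.

\medskip\noindent\textbf{Step 1: One episode.}
Fix $t$ and let $W_h:=\tilde V_{t,h}-V_h^{\pi_t}$. Since $\theta_h^*\in\cC_{t,h}$, backward induction in \eqref{eq:planning} gives $\tilde V_{t,h}\ge V_h^*$. So $0\le\tilde V_{t,h}-V_h^*\le W_h\le H$. At any state $s$, with $a=\pi_{t,h}(s)$ and $\sigma=\sigma_h(s,a)$, the triangle inequality then gives
\[
\sd_{p^*}(\tilde V_{t,h+1})\le\sigma+\sqrt{H\,p^*[W_{h+1}]}.
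\]
By Lemma~\ref{lem:prediction} and the AM--GM inequality,
\[
W_h(s)-p^*[W_{h+1}]=\max_{\theta\in\cC_{t,h}}p^\theta[\tilde V_{t,h+1}]-p^*[\tilde V_{t,h+1}]
\le\eps\sigma+(H^2+\kappa H)\eps^2+\frac1H\,p^*[W_{h+1}].
\]
Let $b_{t,h}(s,a):=\min\{H,\ \eps\sigma+(H^2+\kappa H)\eps^2\}$. As $W_h\le H$, we have $W_h(s)\le b_{t,h}(s,a)+(1+1/H)\,p^*[W_{h+1}]$. Unrolling this recursion and using $(1+1/H)^H\le3$,
\[
(V_1^*-V_1^{\pi_t})(s_{t,1})\le W_1(s_{t,1})\le3\,\E_tX_t,
\qquad X_t:=\sum_{h=1}^Hb_{t,h}(s_{t,h},a_{t,h})\in[0,H^2].
\]

\noindent\textbf{Step 2: Summing over episodes.}
Lemma~\ref{lem:potential} gives $\sum_{t,h}\eps_{t,h}(s_{t,h},a_{t,h})^2\le D$. By the Cauchy--Schwarz inequality, $\sum_tX_t\le\sqrt{DS}+(H^2+\kappa H)D$. The variables $X_t$ lie in $[0,H^2]$ whether or not the confidence event holds, so Lemma~\ref{lem:ville}(ii) applies. Outside a further event of probability at most $\delta$,
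\begin{equation}\label{eq:played}
\Reg_T\le6\sum_tX_t+6H^2L\le6\sqrt{DS}+12(H^2+\kappa H)D .
\end{equation}

\noindent\textbf{Step 3: From played actions to optimal actions.}
Let $Y_t:=\sum_h\gap_h(s_{t,h},a_{t,h})\in[0,H^2]$ and $G:=\sum_tY_t$. Since $\gap_h(s,a)=V_h^*(s)-r_h(s,a)-p^*[V_{h+1}^*]$, telescoping gives $\E_tY_t=(V_1^*-V_1^{\pi_t})(s_{t,1})$. By Lemma~\ref{lem:ville}(ii), $G\le2\Reg_T+H^2D$ outside a third event of probability at most $\delta$. By \eqref{eq:nu}, $S\le H^3T\bar\sigma_T^2+\nu_{\max}G$. The AM--GM inequality yields
\[
6\sqrt{DS}\le6\bar\sigma_T\sqrt{DH^3T}+36\nu_{\max}D+\frac G4
\le6\bar\sigma_T\sqrt{DH^3T}+36\nu_{\max}D+\frac{\Reg_T}2+\frac{H^2D}4 .
\]
Substituting into \eqref{eq:played} and rearranging gives \eqref{eq:explicit}. \qed

\section{Proof of Corollary~\ref{cor:worst}}\label{app:worst}

We may again assume $T\ge\max\{\kappa,H\}$, so that \eqref{eq:played} holds with probability at least $1-2\delta$. We bound $S$ by a total variance argument from the tabular literature \citep{azar,zhou}.

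Let $U_h:=H+1-h-V_h^*\in[0,H+1-h]$. For every action, $V_h^*(s)\ge p^*[V_{h+1}^*]$, so $U_h(s)\le1+p^*[U_{h+1}]$. Squaring gives $U_h(s)^2\le p^*[U_{h+1}]^2+2H$, and therefore
\[
\sigma_h^2(s,a)=p^*[U_{h+1}^2]-p^*[U_{h+1}]^2\le p^*[U_{h+1}^2]-U_h(s)^2+2H .
\]
Telescoping gives $\E_t\sum_h\sigma_h^2(s_{t,h},a_{t,h})\le2H^2$. The sum over $h$ lies in $[0,H^3]$, so Lemma~\ref{lem:ville}(ii) gives $S\le4H^2T+H^3D$ with probability at least $1-\delta$. Then \eqref{eq:played} gives $\Reg_T\le12H\sqrt{DT}+18(H^2+\kappa H)D$. \qed

\section{The Original Algorithm}\label{app:livarot}

\subsection{Proof of Proposition~\ref{prop:counter}}

We use the following properties of Algorithms~1 and~2 of \citet{boudart}. Asymptotics are for $T\to\infty$, with the MDP and $\delta$ fixed.
\begin{enumerate}[label=(\alph*),nosep]
\item Exploration lasts $\tau\asymp\log^7T$ episodes. At each step it plays the action of a triple $(s,a,y)$ that maximises $\|\phi(y|s,a)\|_M$, for some positive definite matrix $M$.
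\item It then computes the minimiser $\bar\theta_h$ of a positive multiple of $\|\theta\|_2^2$ plus a weighted sum of logistic losses. All these losses are taken at actions that were played.
\item It returns $\Theta_h=\{\theta:\|\theta-\bar\theta_h\|^2_{\bar A_h}\le\beta^0\}$, where $\beta^0=O(\tau^{1/4}\log\tau)$ and
\[
\bar A_h\succeq\frac1\kappa\sum_{t\le\tau}\sum_y\phi(y|s_{t,h},a_{t,h})\phi(y|s_{t,h},a_{t,h})^\top.
\]
\item Afterwards, LIVAROT plans by \eqref{eq:planning} with ellipsoids centred at points of $\Theta_h\cup\{0\}$.
\end{enumerate}

\medskip
Let $\cS=\{+,-\}$ and $\cA=\{0,1\}$, with both states always reachable. Let $H=2$ and
\[
\phi(\pm|s,0)=1,\qquad\phi(\pm|s,1)=\pm\tfrac12,\qquad\theta_1^*=\theta_2^*=-1,\qquad r_1(s,a)=\tfrac a8,\qquad r_2(s,a)=\mathbf 1[s=+].
\]
The assumptions hold with $B=\rho=1$ and $\kappa=(1+e)^2$, and $\nu_{\max}$ is finite. Under a parameter $\theta$, the value of action $0$ at stage $1$ is $1/2$, and that of action $1$ is $q(\theta):=1/8+1/(1+e^{-\theta})$. Since $q(-1)<2/5$, action $1$ has a gap larger than $1/10$.

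By (a), exploration plays only action $0$, whose losses do not depend on $\theta$. By (b), $\bar\theta_1=0$. By (c), $\bar A_1\ge\tau/\kappa$, so $\Theta_1\subset[-1/4,1/4]$ for large $T$. This remains true if the threshold in (c) is read as $(\beta^0)^2$. By (d), in every later episode
\[
\tilde Q_{t,1}(s,1)\ge q(-1/4)>1/2=\tilde Q_{t,1}(s,0).
\]
So LIVAROT plays action $1$ at stage $1$ of all these episodes, and $\Reg_T\ge(T-\tau)/10\ge T/20$ for large $T$. \qed

\subsection{A Conditional Bound for LIVAROT}

The eight-step proof of \citet{boudart} works on the following event. For every $h$, the parameter $\theta_h^*$ lies in $\Theta_h$ and in all the ellipsoids used for planning, and $|(\theta-\theta')^\top\phi|\le1/(3\sqrt2)$ for all $\theta,\theta'\in\Theta_h$ and all features of stage $h$. On this event, Appendices~\ref{app:prediction} and~\ref{app:main} can replace those eight steps.

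Indeed, the transition probabilities of any two points of $\Theta_h$ then agree up to a factor $\sqrt e$. By Lemma~\ref{lem:tilt}(i), so do their Hessians. For $t\ge\tau+2$, both $\htheta_{t,h}$ and $\htheta_{t+1,h}$ lie in $\Theta_h$. Over these episodes, Lemma~\ref{lem:potential} therefore holds with an extra factor $\sqrt e$. Lemma~\ref{lem:prediction} holds with $e\kappa$ in place of $\kappa$ and with $\beta=25B\sqrt{dL}$, which bounds the radii of LIVAROT. Steps 1--3 of Appendix~\ref{app:main} use nothing else about the estimator. Hence, on this event and outside a set of probability at most $2\delta$, LIVAROT satisfies the bound of Theorem~\ref{thm:main} plus $(\tau+1)H$.

\section{Auxiliary Results}\label{app:aux}

\begin{lmm}\label{lem:tilt}
Let $p$ be a positive probability vector on a finite set, and let $u,f$ be real functions on that set. Let $\omega=\osc(u)$ and $q=p\,e^u/p[e^u]$. Then
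\[
\text{(i)}\quad e^{-\omega}\Var_p(f)\le\Var_q(f)\le e^{\omega}\Var_p(f),
\qquad\qquad
\text{(ii)}\quad\log p[e^u]\ge p[u]+\frac{\Var_p(u)}{2+\omega}.
\]
\end{lmm}

\begin{proof}
Part (i) follows from $e^{-\omega}\le q/p\le e^\omega$ and $\Var_p(f)=\min_cp[(f-c)^2]$. For (ii), let $\psi(v):=\log p[e^{vu}]$ on $[0,1]$. Then $\psi''(v)$ is the variance of $u$ under the law proportional to $p\,e^{vu}$. By (i), $\psi''(v)\ge e^{-v\omega}\Var_p(u)\ge(1-v)^\omega\Var_p(u)$. Insert this into Taylor's formula $\psi(1)=p[u]+\int_0^1(1-v)\psi''(v)\,dv$.
\end{proof}

\begin{lmm}\label{lem:ville}
Let $(\cF_t)$ be a filtration, let $Z_t$ be $\cF_{t+1}$-measurable for $t\le T$, and let $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\E[e^{Z_t}|\cF_t]\le1$ for all $t$, then with probability at least $1-\delta$ we have $\sum_{i\le t}Z_i\le\log(1/\delta)$ for all $t$.
\item If $Z_t\in[0,c]$ and $m_t:=\E[Z_t|\cF_t]$, then each of the following holds with probability at least $1-\delta$:
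\[
\sum_tZ_t\le2\sum_tm_t+c\log(1/\delta),\qquad\qquad\sum_tm_t\le2\sum_tZ_t+2c\log(1/\delta).
\]
\end{enumerate}
\end{lmm}

\begin{proof}
The inequality of \citet{ville} states that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Applying it to $\exp(\sum_{i\le t}Z_i)$ gives (i). On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence (i) applies to $(Z_t-2m_t)/c$ and to $(m_t/2-Z_t)/c$, which gives (ii).
\end{proof}

\end{document}
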